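# Hessian-Free High-Resolution Sampling Gains a Power of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-Free High-Resolution (HFHR) algorithm of Li, Zha and Tao (2022) carries Nesterov's gradient correction over to sampling. Its guarantee needs high friction and a third-derivative bound, and gains only a constant factor over underdamped Langevin. We show that the same algorithm, with one gradient per step and fixed parameters, gains a power of the condition number $\kappa$. For log-strongly-concave and smooth targets, with no third-derivative condition, we prove a KL bound valid for every initial law and every number of steps. It gives iteration complexity $\tilde O(\sqrt{\kappa d}/\epsilon+\kappa^{3/4}(\sqrt d+d^{1/4}/\sqrt\epsilon))$. Without the correction, no bound of this form is sublinear in $\kappa$. From a Gaussian start we also obtain $\tilde O(\sqrt{\kappa d}/\epsilon+(\kappa d/\epsilon)^{2/3})$. For the continuous dynamics, we prove entropy decay at a rate of order $\min\{\gamma,m/\gamma+m\alpha\}$ for all parameters.

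## 1 Introduction

Momentum speeds up optimization, but the way it is added matters. On $m$-strongly convex and $L$-smooth functions, Nesterov's method needs order $\sqrt\kappa$ iterations, where $\kappa=L/m$. The heavy-ball method needs order $\kappa$ in the worst case, however it is tuned (Goujaud et al., 2023). The two share a continuous-time limit and differ by a small gradient correction (Shi et al., 2022).

The same issue arises in sampling. Underdamped Langevin dynamics (ULD) at low friction relaxes at the accelerated rate $\sqrt m$ (Cao et al., 2023; Lu, 2026). Its usual splittings, however, are noisy heavy-ball methods. No fixed tuning of them is accelerated uniformly over targets and starting points (Bou-Rabee, 2026a; Sharma, 2026).

Li, Zha and Tao (2022), cited below as LZT, added the gradient correction to ULD with a free coefficient $\alpha$ and called the result HFHR. Their main theorem (Theorem 5.2 there) bounds the $W_2$ error of a splitting of this dynamics at all times and from every initial law, giving complexity $\tilde O(\sqrt d/\epsilon)$. It assumes friction above $\sqrt L$ and a growth bound on $\nabla\Delta f$. Its rate per step is $O(1/\kappa)$, and the gain it suggests from $\alpha>0$ is a factor of about two.

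We prove that the gain is a power of $\kappa$. We leave the algorithm unchanged and tune it as Nesterov's method is tuned, with friction $\sqrt m$ and $\alpha$ proportional to the step size. The resulting bound is again uniform in time and in the initial law, holds in KL divergence, and needs no third derivative. To our knowledge it is the first such bound that is sublinear in $\kappa$ for an unadjusted sampler with fixed parameters.

These results concern HFHR and do not set a record for the oracle complexity of arbitrary samplers. Section 2 makes the comparison, Section 4 describes the method, and Section 5 states the results. The proofs are in the appendices.

## 2 Background: HFHR and Underdamped Langevin

Let $d\mu\propto e^{-f}dq$ on $\mathbb R^d$, $\nu=N(0,I)$ and $\pi=\mu\otimes\nu$. For $\alpha\ge0$ and $\gamma>0$, the HFHR dynamics

$$dq=(p-\alpha\nabla f(q))\,dt+\sqrt{2\alpha}\,dW,\qquad dp=-(\gamma p+\nabla f(q))\,dt+\sqrt{2\gamma}\,dB\tag{1}$$

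preserves $\pi$, and $\alpha=0$ gives ULD. Let $\phi^t$ be the exact flow of $dq=p\,dt$, $dp=-\gamma p\,dt+\sqrt{2\gamma}\,dB$. With a fresh $\eta\sim\nu$ at each step, Algorithm 1 of LZT is

$$z_{k+1}=\phi^{h/2}\circ\tilde\psi^h\circ\phi^{h/2}(z_k),\qquad \tilde\psi^h(q,p)=\big(q-\alpha h\nabla f(q)+\sqrt{2\alpha h}\,\eta,\ p-h\nabla f(q)\big).\tag{2}$$

For (1), LZT obtain the $W_2$ rate $m/\gamma+m\alpha$ when $\gamma^2>L+m+m\alpha\gamma$. Cortild et al. (2025) prove an entropy rate that vanishes as $\alpha\to0$, and Wang et al. (2026) treat nonconvex potentials. The closest result is that of Lv et al. (2026). They prove the $L^2$ analogue of our Theorem 5.1. They also give a total variation bound from $L^2$ starts for another discretization, with the same leading order as for ULD.

Among unadjusted discretizations of ULD, randomized midpoint reaches $\kappa^{5/6}$ (Altschuler et al., 2025), and deterministic midpoint reaches $\kappa^{5/4}d^{1/4}\epsilon^{-1/2}$ (Chen et al., 2026c). Under Hessian regularity, Bou-Rabee (2026b) accelerates a Metropolized splitting. He also proves entropy decay for the unadjusted one, up to moments of the chain that he does not control uniformly.

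Samplers of other types do better than our bounds. Exact simulation of ULD costs $\tilde O(\kappa^{2/3}d^{1/3})$ (Chen et al., 2026a). Proximal methods cost $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start (Chen et al., 2026b; Yuan et al., 2026). For well-conditioned targets, $d^{o(1)}$ queries suffice (OpenAI, 2026).

## 3 Notations and Conditions

**Assumption 3.1.** The function $f\in C^1(\mathbb R^d)$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and the minimizer is $0$.

We write $\pi_t$ and $\pi_k$ for the laws of (1) and (2), and $\mu_k$ for the position marginal of $\pi_k$. The letters $c,C$ denote positive universal constants. By Talagrand's inequality, $mW_2^2(\mu_k,\mu)\le2\,\mathrm{KL}(\pi_k\|\pi)$, so each KL bound below is also a $W_2$ bound.

## 4 The Construction of the Lyapunov Functional

Coupling does not give contraction at low friction, so we add three correctors to the relative entropy.

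The first turns dissipation in momentum into decay in position. Let $(Q,P)\sim\rho$, let $\xi\sim\nu$ be independent, and put $X=Q+\sigma\xi$. Let $Y=T(X)$, where $T$ is the optimal transport map from the law of $X$ to $\mu*N(0,\sigma^2I)$. Define

$$\mathcal C(\rho)=\mathbb E\,(X-Y)\cdot P.\tag{3}$$

For $\sigma=0$ this is the corrector of Lu (2026), developed by Li and Lu (2026) and used in discrete time by Bou-Rabee (2026b). The position noise of HFHR creates a further term involving $\nabla T$. Smoothing makes $T$ Lipschitz, which controls that term.

The second handles the energy error of (2), which is the error of a trapezoid rule for $\nabla f$ along one step. At ordinary speeds the position noise averages this error out. At high speeds we use convexity, as in Nesterov's proof, through a cut-off version of $h\,p\cdot\nabla f(q)$. Both parts cost $Ch^2$ times the position Fisher information, while the algorithm dissipates $\alpha h$ times that information. This is why we take $\alpha=Ah$ with a large constant $A$.

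The third is a smoothed version of the shadow energy of backward error analysis (Hairer et al., 2006). It is used only for the Gaussian start.

## 5 Theoretical Analysis of the Dynamics and the Algorithm

### 5.1 The Dynamics in Continuous Time

**Theorem 5.1.** Under Assumption 3.1, for all $\alpha\ge0$ and $\gamma>0$,

$$\mathrm{KL}(\pi_t\|\pi)\le2e^{-\lambda t/20}\,\mathrm{KL}(\pi_0\|\pi),\qquad\lambda=\min\Big\{\gamma,\frac m\gamma+m\alpha\Big\}.$$

Neither the rate nor the admissible parameters depend on $L$. The order of the rate is optimal for $\gamma\ge\sqrt m$: when $f=m|q|^2/2$, the mean has a mode that decays at rate at most $2m(1+\alpha\gamma)/(\alpha m+\gamma)\le2\lambda$.

### 5.2 The Algorithm in Discrete Time

**Theorem 5.2.** There are universal constants $A,C,c$ with the following property. Let Assumption 3.1 hold, put $n=d+\log\kappa$, and take

$$\gamma=\sqrt m,\qquad\alpha=Ah,\qquad0<h\le c\,\kappa^{-1/4}(Ln)^{-1/2}.$$

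Then for every $\pi_0$ and every $k\ge0$,

$$\mathrm{KL}(\pi_k\|\pi)\le Ce^{-c\sqrt m\,kh}\,\mathrm{KL}(\pi_0\|\pi)+Cn\,(Lh^2+\kappa L^2h^4).\tag{4}$$

If $\pi_0$ only has a finite second moment, apply (4) from $\pi_1$. The Gaussian noise of the last half step gives $\mathrm{KL}(\pi_1\|\pi)\le C\,\mathbb E(L|q_0|^2+|p_0|^2)+Cd\log(\kappa/(\sqrt Lh))$.

**Corollary 5.3.** Take $\sqrt Lh=c\min\{\epsilon n^{-1/2},\ \epsilon^{1/2}(\kappa n)^{-1/4},\ \kappa^{-1/4}n^{-1/2}\}$ in Theorem 5.2. Then $\mathrm{KL}(\pi_k\|\pi)\le\epsilon^2$ for all

$$k\ge C\Big(\frac{\sqrt{\kappa n}}\epsilon+\frac{\kappa^{3/4}n^{1/4}}{\sqrt\epsilon}+\kappa^{3/4}\sqrt n\Big)\log\Big(2+\frac{\mathrm{KL}(\pi_0\|\pi)}{\epsilon^2}\Big).$$

Indeed, each term of (4) is then at most $\epsilon^2/2$. The $\sqrt d/\epsilon$ term of LZT thus comes with Nesterov's factor $\sqrt\kappa$.

**Remark 5.4 ($\alpha>0$ is necessary).** Let $\alpha=0$ and $d\ge2$. Suppose some $\gamma,h$ give $\mathrm{KL}(\pi_k\|\pi)\le C_1r^k\mathrm{KL}(\pi_0\|\pi)+C_2$ for all $f,\pi_0,k$, where $r<1$, $C_1$ and $C_2$ may depend on $m,L,d$. Apply this to $R^2f(\cdot/R)$ and $\pi_0=N(Rz_0,I)$, use Talagrand's inequality, and let $R\to\infty$. The iterates divided by $R$ tend to the noiseless ones, which therefore satisfy $|z_k|^2=O(r^k)$.

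The noiseless scheme is the heavy-ball method. It either fails to converge for some $f$ or has rate no better than $1-C/\kappa$ on a quadratic (Goujaud et al., 2023). Hence $r\ge1-C/\kappa$, whereas (4) attains $r=1-c\kappa^{-3/4}n^{-1/2}$. The obstruction is that of Bou-Rabee (2026a) and Sharma (2026). What is new is that HFHR escapes it.

From the usual Gaussian start, larger steps are allowed when $\kappa$ is large.

**Theorem 5.5.** Let Assumption 3.1 hold, with $\gamma=\sqrt m$, $\alpha=Ah$ and $\pi_0=N(0,L^{-1}I)\otimes\nu$. For $\epsilon\in(0,1)$ put $\iota=\log(e\kappa d/\epsilon)$ and

$$\sqrt Lh=c\min\{\epsilon d^{-1/2},\ \epsilon^{2/3}\kappa^{-1/6}d^{-2/3}\iota^{-1}\}.$$

Then $\mathrm{KL}(\pi_k\|\pi)\le\epsilon^2$ at

$$k=\Big\lceil\frac{C\iota}{\sqrt m\,h}\Big\rceil=O\Big(\iota\,\frac{\sqrt{\kappa d}}\epsilon+\iota^2\Big(\frac{\kappa d}\epsilon\Big)^{2/3}\Big).$$

## 6 Conclusion and Discussion

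The high-resolution term lowers the exponent of $\kappa$ in guarantees that hold from every start, from at least $1$ to $3/4$. From a Gaussian start the exponent is at most $2/3$. We do not claim that either exponent, or the dependence on $d$ and $\epsilon$, is sharp. Whether (2) can reach $\sqrt\kappa$ at fixed dimension and accuracy is left open.

## References

- Altschuler, Chewi, Zhang (2025). Shifted composition IV. arXiv:2506.23062.
- Ambrosio, Gigli, Savaré (2008). *Gradient Flows*, 2nd ed. Birkhäuser.
- Bou-Rabee (2026a). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
- Bou-Rabee (2026b). Persistence pays. arXiv:2610.35781.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Cao, Lu, Wang (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.
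- Chen, Chewi, Rakhlin, Zhang (2026a). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Chen, Chewi, Lu, Zhang (2026b). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- Chen, Chewi, Lu, Zhang (2026c). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- Chewi, Pooladian (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361.
- Cortild, Delplancke, Oudjane, Peypouquet (2025). Global optimization algorithm through high-resolution sampling.
- Föllmer (1986). Time reversal on Wiener space. *Lecture Notes in Math.* 1158.
- Goujaud, Taylor, Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Hairer, Lubich, Wanner (2006). *Geometric Numerical Integration*. Springer.
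- Léonard (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités* XLIV.
- B. Li, Lu (2026). Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831.
- R. Li, Zha, Tao (2022). Hessian-free high-resolution Nesterov acceleration for sampling. ICML; arXiv:2006.09230.
- Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- Lv, Wang, Wang, Zhu (2026). Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Sharma (2026). Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.
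- Shi, Du, Jordan, Su (2022). Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195.
- Vempala, Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm. NeurIPS.
- Wang, Wang, Zhu (2026). Sampling non-log-concave densities via Hessian-free high-resolution dynamics. arXiv:2601.02725.
- Yuan, Guo, Chen (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.

## A Additional Notations and Standard Facts

Write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, $H=\nabla^2f$, $f_u=f*N(0,uI)$, and $\mathsf S$ for differential entropy. For $(Q,P)\sim\rho$ let

$$\mathsf H=\mathrm{KL}(\rho\|\pi),\qquad\mathsf E=\mathrm{KL}(\mathrm{Law}\,Q\|\mu),\qquad\mathsf K=\mathsf H-\mathsf E,$$

$$I_q=\|\nabla_q\log(\rho/\pi)\|^2,\quad I_p=\|\nabla_p\log(\rho/\pi)\|^2,\quad J=\|\nabla_q\log\rho\|^2,\quad D=\alpha I_q+\gamma I_p.$$

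The log-Sobolev inequality gives $2m\mathsf E\le I_q$ and $2\mathsf K\le I_p$. We call $\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\pi)+\log\int e^\varphi d\pi$ the entropy inequality.

Replacing $f$ by $f_u$, recentred, preserves $m$ and $L$. Letting $u\to0$ and using lower semicontinuity of KL, we may assume that all derivatives of $f$ of order at least two are bounded.

A solution of a continuity equation with square-integrable velocity is the curve of marginals of a random path moving with that velocity. Entropy obeys the chain rule along it if the Fisher information is integrable in time (Ambrosio et al., 2008, Theorem 8.2.1 and Chapter 10). This integrability holds for Itô processes with constant nondegenerate noise, square-integrable drift, and finite initial entropy and second moment (Föllmer, 1986).

Multiplying $q,t,h,\alpha$ by $\sqrt L$ and dividing $\gamma$ by $\sqrt L$, we assume from now on that $L=1$. We use five facts.

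**(A1)** Integration by parts gives $J+\|\nabla f(Q)\|^2=I_q+2\mathbb E\Delta f(Q)\le I_q+2d$, also conditionally on $P$. Likewise $\|\nabla_p\log\rho\|^2+\|P\|^2=I_p+2d$.

**(A2)** $\|\nabla f(Q)\|^2+\|P\|^2\le4\mathsf H+3d$. Indeed, smoothness gives $\int e^{a\cdot\nabla f}d\mu\le e^{|a|^2/2}$. Averaging over $a\sim N(0,I/2)$ gives $\int e^{|\nabla f|^2/4}d\mu\le2^{d/2}$, and the entropy inequality applies.

**(A3)** If $\theta$ is odd and 1-Lipschitz, then $\|\mathbb E[\theta(P)|Q]\|^2\le2\mathsf K$, by Talagrand's inequality.

**(A4)** $\int_{|w|^2\ge4d}e^{|w|^2/8}d\nu\le e^{-d/2}\int e^{|w|^2/4}d\nu\le e^{-d/7}$.

**(A5)** If $\int G\,d\nu=0$, $|\nabla G(w)|\le|w|$ and $R^2\ge8d$, then $\int\exp(c\,1_{|w|\le R}G^2/R^2)\,d\nu\le2$. To see this, compose $G$ with the projection onto the ball. The result is $R$-Lipschitz and has mean $O(1)$ by (A4), so Gaussian concentration applies.

## B Proofs for the Continuous Dynamics

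The optimal map from $e^{-V}$ to $e^{-U}$ is $\sqrt{a/b}$-Lipschitz if $\nabla^2V\preceq aI$ and $\nabla^2U\succeq bI$ (Caffarelli, 2000; Chewi and Pooladian, 2023). In (3) we may take $a=\sigma^{-2}$ and $b=(\sigma^2+1/m)^{-1}$. So $T=\nabla\Phi$, with $\Phi$ convex and

$$0\preceq\nabla T\preceq\Lambda I,\qquad\Lambda=\sqrt{1+1/(m\sigma^2)}.$$

Talagrand's inequality and (A3) give

$$\|X-Y\|^2\le2\mathsf E/m,\qquad|\mathcal C|\le2\sqrt{\mathsf E\mathsf K/m}\le\mathsf H/\sqrt m.\tag{5}$$

The first lemma is a smoothed form of the HWI argument of Otto and Villani (2000).

**Lemma B.1.** $\ \mathbb E\,(X-Y)\cdot\nabla f(Q)\ge\mathsf E+\mathsf S(X)-\mathsf S(Y)-\frac{\sigma^2}2I_q$.

*Proof.* Given $X$, transport $Q$ optimally to a variable $Q^*$ distributed as a sample of $\mu$ conditioned on its noisy observation being $Y$. Then $Q^*\sim\mu$, and $\xi^*=(Y-Q^*)/\sigma\sim\nu$ is independent of $Q^*$. Put $\delta=\xi-\xi^*$. We have $Q-Q^*=X-Y-\sigma\delta$ and $\mathbb E\,\delta\cdot\xi=\|\delta\|^2/2$.

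The score of $Q$ given $X$ is $r-\nabla f(Q)+\xi/\sigma$, where $r$ is the score of $\mathrm{Law}\,Q$ relative to $\mu$, so that $\|r\|^2\le I_q$. This conditional score is centred given $X$. Displacement convexity of $-\mathsf S$ and convexity of $f$ give

$$\mathsf S(Q^*|Y)-\mathsf S(Q|X)\le-\sigma\mathbb E\,\delta\cdot(r-\nabla f(Q)+\xi/\sigma),$$

$$\mathbb E[f(Q)-f(Q^*)]\le\mathbb E\,\nabla f(Q)\cdot(X-Y-\sigma\delta).$$

The left sides add up to $\mathsf E+\mathsf S(X)-\mathsf S(Y)$. Finally, $-\sigma\mathbb E\,\delta\cdot r-\|\delta\|^2/2\le\sigma^2I_q/2$. ∎

**Lemma B.2.** Let $\rho_t$ solve the continuity equation with square-integrable velocity $(p+u,F)$. Then $\mathcal C(\rho_t)$ is absolutely continuous and, for almost every $t$,

$$\dot{\mathcal C}\le\mathbb E\,(X-Y)\cdot F+\mathsf S(X)-\mathsf S(Y)+4\mathsf K+\Lambda\|u\|^2.$$

*Proof.* Represent the curve by a random path $(Q_t,P_t)$, and use one $\xi$ for all times. Primes refer to time $t+\varepsilon$. Since $Y$ and $Y'$ have the same law, $\mathbb E\,X\cdot(Y-Y')=\mathbb E[\Phi(X)+\Phi^*(Y')-X\cdot Y']$. Fenchel's inequality gives, for every $Z\in L^2$,

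$$\mathbb E\,X\cdot(Y-Y')\ge\mathbb E\big[(Y'-Y)\cdot Z-\big(\Phi(X+Z)-\Phi(X)-Y\cdot Z\big)\big].\tag{6}$$

Taking $Z=(Y'-Y)/\Lambda$ and symmetrizing yields $\|Y'-Y\|\le\Lambda\|X'-X\|$. Hence $Y_t$ is absolutely continuous in $L^2$, and optimality gives $\mathbb E\,X_t\cdot\dot Y_t=0$ almost everywhere.

Fix a Lebesgue point of the derivatives, and put $V=\dot X=P+u$ and $\Gamma=\nabla T(X)$. The left side of (6) equals $\int_t^{t+\varepsilon}\mathbb E(X_r-X_t)\cdot\dot Y_r\,dr=\frac{\varepsilon^2}2\mathbb E\,V\cdot\dot Y+o(\varepsilon^2)$. Replacing $Z$ by $\varepsilon Z$, we obtain

$$\tfrac12\mathbb E\,V\cdot\dot Y\ge\mathbb E\big[\dot Y\cdot Z-\tfrac12Z\cdot\Gamma Z\big].\tag{7}$$

Next, $U=\dot Y-\Gamma V$ is a function of $X$. Indeed, $U$ is the $L^2$ limit of $d_\varepsilon(X')$, where $d_\varepsilon=(T'-T)/\varepsilon$. The shift $\xi\mapsto\xi-(Q'-Q)/\sigma$ turns $X'$ into $X$. It changes the joint law of the path and $\xi$ by $o(1)$ in total variation. By continuity of translations, it changes $U$ by $o(1)$ in probability. Thus $d_\varepsilon(X)\to U$ in probability.

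Use bars for conditional means given $X$, and tildes for the centred parts. Then $\dot Y=\Gamma\tilde V+N$, with $N$ a function of $X$. Taking $Z=\tilde V+N/\Lambda$ in (7) gives $\mathbb E\,\bar V\cdot N\ge\|N\|^2/\Lambda$. Now

$$\dot{\mathcal C}-\mathbb E(X-Y)\cdot F=\mathbb E(\bar V-N)\cdot\bar P+\mathbb E\,\tilde V\cdot(I-\Gamma)\tilde P.$$

As $\bar P=\bar V-\bar u$, the first term is at most $2\|\bar P\|^2+\frac{1+\Lambda}4\|\bar u\|^2$.

For the second term, let $\Sigma=\mathrm{Cov}(P|X)$. We have $I-\Gamma+(I-\Gamma)^2/(4\Lambda)\preceq2(I-\Gamma^{1/2})$ and $\operatorname{tr}(\Gamma^{1/2}\Sigma)\ge d+\log\det(\Gamma^{1/2}\Sigma)$. By Young's inequality, the term is at most

$$\Lambda\|\tilde u\|^2+2\mathbb E[\operatorname{tr}\Sigma-d-\log\det\Sigma]-\mathbb E\log\det\Gamma.$$

Gaussians maximize entropy at fixed covariance, so $\|\bar P\|^2+\mathbb E[\operatorname{tr}\Sigma-d-\log\det\Sigma]\le2\mathsf K$. By change of variables, $\mathbb E\log\det\Gamma=\mathsf S(Y)-\mathsf S(X)$. ∎

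**Proof of Theorem 5.1.** By lower semicontinuity we may assume $\alpha>0$. The law of (1) has velocity $(p+u,F)$, with $u=-\alpha\nabla_q\log(\rho/\pi)$ and $F=-\nabla f-\gamma\nabla_p\log(\rho/\pi)$, and $\dot{\mathsf H}=-D$. If $\alpha\gamma\ge1$, then $D\ge2\min\{\alpha m,\gamma\}\mathsf H\ge\lambda\mathsf H$.

Otherwise take $\beta=\frac14\min\{\gamma,m/\gamma\}\ge\lambda/8$ and $\sigma^2=\alpha/\beta$. Since $\mathbb E[\nabla_p\log(\rho/\pi)|Q]=\mathbb E[P|Q]$, the two lemmas give

$$\dot{\mathcal C}\le-\mathsf E-\gamma\mathcal C+4\mathsf K+(\sigma^2/2+\Lambda\alpha^2)I_q.$$

Here $(\beta\Lambda\alpha)^2=\alpha^2\beta^2+\alpha\beta^3/m\le1/4$, and $\gamma|\mathcal C|\le\mathsf E/2+2\gamma^2\mathsf K/m$. Therefore $\frac d{dt}(\mathsf H+\beta\mathcal C)\le-\beta\mathsf H/2$. By (5), $\beta|\mathcal C|\le\mathsf H/4$, and Grönwall's inequality finishes the proof. ∎

## C Error of the Algorithm over Arbitrarily Long Times

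From now on $\gamma=\kappa^{-1/2}$, $\alpha=Ah$, $s=\alpha h$, and $\sigma=\alpha$ in (3). The constant $A\ge1$ is fixed in Section C.2. Constants $C$ do not depend on $A$, while $C_A$ and $O(\cdot)$ may. The step $h$ is small in terms of $A$.

### C.1 One step

Let $\rho^k$ be the law of $\phi^{h/2}(z_k)$. Consider the step from $(x,v)\sim\rho=\rho^k$ to $(x',v')\sim\rho'=\rho^{k+1}$. Unmarked functionals refer to $\rho$, and primed ones to $\rho'$. These laws are Gaussian mixtures, so their Fisher informations are finite.

Put $g=\nabla f(x)$ and $g'=\nabla f(x')$. The step consists of a *kick* to $(q_0,p_0)=(x,v-hg)$, followed by the *flight*

$$dq_t=(p_t-\alpha g)\,dt+\sqrt{2\alpha}\,dW_t,\qquad dp_t=-\gamma p_t\,dt+\sqrt{2\gamma}\,dB_t,\qquad0\le t\le h.$$

Let $\rho_t$ be the law of the flight, $g_t=\nabla f(q_t)$, and $r_t=\nabla_q\log(\rho_t/\pi)(q_t,p_t)$. As in Vempala and Wibisono (2019), the velocity of $\rho_t$ is the conditional mean of $(p_t+u_t,F_t)$, where

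$$u_t=\alpha(g_t-g-r_t),\qquad F_t=-\gamma\nabla_p\log(\rho_t/\pi).$$

Set $\mathsf D=\int_0^hD(\rho_t)\,dt$ and $M_0=d+\|g\|^2+\|v\|^2\le4(d+\mathsf H)$. Then $\|g_t-g\|^2\le\|q_t-x\|^2\le C_Ah^2M_0$, and

$$\mathsf H(\rho_0)=\mathsf H-h\mathbb E\,g\cdot v+\tfrac{h^2}2\|g\|^2,\qquad\tfrac d{dt}\mathsf H(\rho_t)=\mathbb E\,p_t\cdot g_t-D(\rho_t)+\alpha\mathbb E(g_t-g)\cdot r_t.\tag{8}$$

Up to a constant, $\mathsf F=\mathsf H-\mathbb Ef(Q)$ is the entropy relative to $dq\,d\nu$. Let $\mathsf G=\mathsf F(\rho_0)-\mathsf F(\rho')$.

**Lemma C.1.**

$$\mathsf G=\mathsf D+\alpha\int_0^h\mathbb E\big[\Delta f(q_t)-g\cdot g_t-(g_t-g)\cdot r_t\big]dt,\tag{9}$$

$$\mathsf G\ge(s-\gamma h^3)J'+\tfrac{\gamma h}2I_p'-s\mathbb E\Delta f(x)-s^2d.\tag{10}$$

*Proof.* Identity (9) follows from (8) and $\mathbb E\,r_t\cdot g_t=\mathbb E[|g_t|^2-\Delta f(q_t)]$.

For (10), first replace $x$ by $x-sg$. This raises $\mathsf F$ by $-\mathbb E\log\det(I-sH)\le s\mathbb E\Delta f(x)+s^2d$. Then run the flight without the drift $-\alpha g$. It ends at $\rho'$ and lowers $\mathsf F$ by $\int_0^h(\alpha J(t)+\gamma I_p(t))\,dt$, with the informations taken along this flight.

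Its densities with respect to $dq\,d\nu$ satisfy $w_h(q,p)=\mathbb E\,w_t(q-ap+G_1,e^{-\gamma(h-t)}p+G_2)$, with $0\le a\le h$ and Gaussian $G_1,G_2$. This kernel preserves $dq\,d\nu$. Differentiating and using Jensen's inequality gives $J'\le J(t)$ and $I_p'\le2I_p(t)+2h^2J(t)$. ∎

**Lemma C.2.** Each of $\mathsf H(\rho_t)$, $\mathsf H(\pi_{k+1})$ and $\mathsf H'+\frac h4D'$ is at most $2\mathsf H+C_Ah^2d$. Also $\mathsf H(\rho^0)\le2\mathsf H(\pi_0)+C_Ah^2d$ and $sI_q'\le C\mathsf D+C_Ah^2M_0$.

*Proof.* Position noise and $\phi^t$ do not increase $\mathsf F$, and the gradient step raises it by at most $2sd$. The kick and the change of $\mathbb Ef$ contribute at most $2h|\mathbb E\,g\cdot v|+C_Ah^2M_0\le\mathsf K/2+C_Ah^2M_0$, by (A3). For the claims involving $D'$ and $I_q'$, use Lemma C.1 and $I_q'\le J'+\|g'\|^2$. ∎

**Lemma C.3.**

$$\gamma(\mathcal C'-\mathcal C)\le-\tfrac{\gamma h}4\mathsf H+C\mathsf D+\tfrac12\gamma h\alpha^2I_q+C_A(h^4+\gamma h^3)M_0.$$

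*Proof.* Let $\mathsf D_+=\mathsf D+C_A(h^4+\gamma h^3)M_0$, and use a subscript $t$ for functionals of $\rho_t$. By (A1),

$$\int_0^h\big(\gamma\mathsf K_t+\|u_t\|^2/\alpha+\|F_t\|^2/\gamma+\gamma h^2J_t\big)dt\le C\mathsf D_+.$$

The derivatives of $\mathsf S(X_t)$ and $\mathsf E_t$ are bounded by $\sqrt{2\mathsf K_t}+\|u_t\|$ times $\sqrt{J_t}$ and $\|r_t\|$, respectively. So both quantities vary by at most $C\mathsf D_+/(\gamma h)$ during the flight.

The kick changes $\mathcal C$ by $-h\mathbb E(X_0-Y_0)\cdot g$. Apply Lemma B.1 to the kick and Lemma B.2 to the flight, using $\gamma\Lambda\le2/\alpha$ and $\|X_t-Y_t\|\le\sqrt{2\mathsf E}/\gamma+\|q_t-x\|$. The terms $\mathsf S(Y)$ cancel, leaving

$$\gamma(\mathcal C'-\mathcal C)\le-\tfrac{\gamma h}2\mathsf E+\tfrac12\gamma h\alpha^2I_q+C\mathsf D_+.$$

By (8) and (A3), $\mathsf H-\mathsf H(\rho_t)\le\mathsf H/2+C\mathsf D_+/(\gamma h)$. Averaging over $t$ gives $\mathsf H/2\le\mathsf E+C\mathsf D_+/(\gamma h)$. ∎

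### C.2 Proof of Theorem 5.2

Append $\lceil7\log\kappa\rceil$ standard Gaussian coordinates to the target, started at equilibrium. They evolve separately, and marginalizing decreases KL. We may therefore assume

$$e^{-d/7}\le\gamma^2,\qquad h^2d\le c_A\gamma,\tag{11}$$

with $c_A$ as small as needed, and prove (4) with $d$ in place of $n$.

Let $\ell=(1-e^{-\gamma h})/\gamma$, $w=p_0-(s/\ell)g$ and $y=x+\ell w$. Then $x'=y+\tau\eta$, with $\eta\sim\nu$ independent of $(x,v)$ and $\tau^2=2s+O(\gamma h^3)$. Define

$$\mathcal T=f(y)-f(x)-\tfrac\ell2w\cdot(g+\nabla f(y)),\qquad\mathcal B=\ell w\cdot(\nabla f(y)-g)\ge0.$$

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,4]$ and to $1$ on $[8,\infty)$. Set

$$\chi(p)=\chi_0(|p|^2/d)\frac{h|p|^2}{1+h|p|^2},\qquad\theta(p)=\chi(p)p.$$

With $M=d+I_q+I_p\ge M_0/5$, let

$$\mathcal R=(h^4+\gamma h^3)M+h^3\sqrt{M(I_q+I_p)}+(h^3d+\gamma h^2)I_p.$$

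Appendix D proves the three estimates

$$\mathsf H'-\mathsf H-\tfrac h2\mathbb E[g'\cdot v'-g\cdot v]\le\mathbb E\mathcal T-\tfrac14\mathsf D-\tfrac h4D'+C_A\mathcal R,\tag{12}$$

$$\mathbb E\,\chi(w)\mathcal B\le h\mathbb E[\theta(v')\cdot g'-\theta(v)\cdot g]+Ch^2I_q+C_A\mathcal R,\tag{13}$$

$$\mathbb E\mathcal T\le4\mathbb E\,\chi(w)\mathcal B+Ch^2I_q+C_A\mathcal R.\tag{14}$$

For a small universal $\beta>0$, define

$$\mathcal L=\mathsf H+\beta\gamma\mathcal C-h\mathbb E\big(\tfrac12v+4\theta(v)\big)\cdot g+\tfrac h4D.$$

By (5), (A2) and (A3),

$$\tfrac12\mathsf H-Ch^2d\le\mathcal L\le2\mathsf H+\tfrac h4D+Ch^2d.$$

Combining (12)–(14) with Lemma C.3 gives

$$\mathcal L'-\mathcal L\le-\tfrac{\beta\gamma h}4\mathsf H-\tfrac A4h^2I_q-\tfrac{\gamma h}4I_p+C_1h^2I_q+C_A\mathcal R,$$

where $C_1$ does not depend on $A$. Fix $A=8(C_1+1)$, and put $\delta=d(h^2+h^4/\gamma^2)$. Young's inequality and (11) give $C_A\mathcal R\le h^2I_q+\frac{\gamma h}8I_p+C_A\gamma h\delta$. Hence

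$$\mathcal L'\le(1-c\gamma h)\mathcal L+C_A\gamma h\delta.$$

Lemma C.2 gives $\mathcal L(\rho^1)\le C\mathsf H(\pi_0)+C_Ah^2d$. Iterating bounds $\mathsf H(\rho^k)$ for $k\ge1$. Lemma C.2 then passes from $\rho^k$ to $\pi_{k+1}$ and covers the first step. ∎

## D Auxiliary Lemmas and Their Proofs

We keep the notation of Section C.2 and assume (11).

### D.1 Sheared momenta

Call $P=v-ag$ a *sheared momentum* if $0\le a\le3Ah$. The pair $(x,P)$ has density $\rho(x,P+a\nabla f(x))$. Differentiating and using (A1) gives

$$I_q(x,P)\le2I_q+C_Ah^2M,\qquad I_p(x,P)\le2I_p+C_Ah^2M.\tag{15}$$

The same bounds hold for $P=p_t$, since the Ornstein–Uhlenbeck flow increases neither information. In particular, $J(x,P)$, $\|P\|^2$ and $\|g\|^2$ are at most $CM$.

**Lemma D.1.** Let $z=x+aP+b\eta$, where $P$ is sheared, $\eta\sim\nu$ is independent, $0\le a\le h$ and $b^2\le3s$. Then each of

$$h^2\mathbb E(\nabla f(z)-g)\cdot g,\qquad h^2\mathbb E[\Delta f(z)-\Delta f(x)],\qquad h\mathbb E\,P\cdot(\nabla f(z)-\nabla f(x+aP))$$

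is $O(\mathcal R)$.

*Proof.* Let $r$ be the position score of $(x,P)$ relative to $\pi$, so that $\mathbb E\,\nabla_x\cdot V=\mathbb E\,V\cdot(g-r)$ for vector fields $V$. Taking $V=H(z)g$ gives $|\mathbb E\,g\cdot\nabla\Delta f(z)|\le CM$. Integration by parts in $P$ then gives

$$|\mathbb E\,P\cdot H(z)g|\le ChM+\|g\|\sqrt{I_p(x,P)}=O(\mathcal R/h^3).$$

These two bounds control the derivatives of the first quantity in $b^2$ and in $a$. For the second quantity, take $V=\nabla f(z)-g$ and use the first. The derivative of the third in $b^2$ is $\frac h2\mathbb E\,H(z)P\cdot(g-r)=O(\mathcal R/h^2)$. ∎

Every $q_t$ is of the form $z$, and $w$ is sheared.

### D.2 Entropy balance: proof of (12)

Let $\Theta=\mathbb E[\Delta f(x)-|g|^2]$. Insert Lemma D.1 into (9). In (10), first write $J'=I_q'+2\mathbb E\Delta f(x')-\|g'\|^2$, and then do the same. We obtain

$$\mathsf G\ge s\Theta+\tfrac12\mathsf D-C_A\mathcal R,\qquad\mathsf G\ge s\Theta+\tfrac h2D'-C_A\mathcal R.$$

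Next, $\mathsf H'-\mathsf H=\mathbb E[f(x')-f(x)]-\frac h2\mathbb E\,g\cdot(v+p_0)-\mathsf G$. The heat equation, Lemma D.1 and $\ell w=\ell p_0-sg$ give

$$\begin{aligned}\mathbb E[f(x')-f(y)]&=s\mathbb E\Delta f(x)+O(\mathcal R),\\ \mathbb E[f(y)-f(x)]&=\mathbb E\mathcal T+\tfrac\ell2\mathbb E\,p_0\cdot(g+g')-s\|g\|^2+O(\mathcal R).\end{aligned}$$

The noises in $x'$ and $v'$ have covariance $O(\gamma h^2)I$, so $\mathbb E\,g'\cdot v'=e^{-\gamma h}\mathbb E\,g'\cdot p_0+O(\gamma h^2d)$. The left side of (12) therefore equals

$$\mathbb E\mathcal T+s\Theta-\mathsf G+\tfrac12\mathbb E\,p_0\cdot\big[(\ell-h)g+(\ell-he^{-\gamma h})g'\big]+O(\mathcal R).$$

The two coefficients in the bracket are $O(\gamma h^2)$, and their sum is $O(\gamma^2h^3)$. That term is thus $O(\gamma h^3M)$. Averaging the two bounds on $\mathsf G$ proves (12). ∎

### D.3 Large momenta: proof of (13)

Let $\bar\chi(p)=\min\{1,h|p|^2\}1_{|p|^2\ge4d}$. Direct differentiation gives $|\nabla\theta|_{\rm op}\le C\bar\chi$ and $|\Delta\theta(p)|\le C|p|$.

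Let $P$ be sheared or equal to $p_t$. The entropy inequality, (A4) and (11) give

$$\mathbb E|P|^21_{|P|^2\ge4d}\le4I_p(x,P)+8\gamma^2.\tag{16}$$

By the conditional form of (A1), $\mathbb E\,\bar\chi(P)|g|^2\le I_q(x,P)+2d\,\mathbb E\bar\chi(P)$. Let $\Xi$ be the supremum of the left side over these $P$. Then (15) and (16) give

$$h^2\Xi\le2h^2I_q+C_A\mathcal R.$$

Split $\theta(v')\cdot g'-\theta(v)\cdot g$ as

$$\theta(w)\cdot(g'-g)+(\theta(v')-\theta(v))\cdot g+(\theta(p_0)-\theta(w))\cdot(g'-g)+(\theta(v')-\theta(p_0))\cdot(g'-g).$$

We estimate $h$ times the expectation of each term.

1. With $\nabla f(y)$ in place of $g'$, the first term gives $(h/\ell)\mathbb E\chi\mathcal B\ge\mathbb E\chi\mathcal B$. Differentiating in $\tau^2$ as in Lemma D.1, the replacement costs at most $h\tau^2\|\theta(w)\|\sqrt{J(x,w)}$. This is $O(\mathcal R)$ by (16).

2. In the second term, the kick contributes at most $Ch^2\Xi$ in absolute value. Along the Ornstein–Uhlenbeck flow, $|\frac d{dt}\mathbb E\,\theta(p_t)\cdot g|\le C\gamma\sqrt{\Xi\,I_p(x,p_t)}$. The total is at most $Ch^2\Xi+C_A\mathcal R$.

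3. The third term is bounded by $C_Ah^3\sqrt{\Xi M}\le h^2\Xi+C_A\mathcal R$.

4. Let $g''=\nabla f(y+\sqrt{2\alpha}W_h)$, which is independent of $v'$ given $(x,v)$. We have $\|g'-g''\|\le C\sqrt{\gamma h^3d}$ and $\|\theta(v')-\theta(p_0)\|\le C\sqrt{\gamma hM}$. Also $\|g''-g\|\le C_Ah\sqrt M$, and Itô's formula gives $\|\mathbb E[\theta(v')|x,v]-\theta(p_0)\|\le C\gamma h\sqrt M$. So the fourth term is $O(\gamma h^3M)$. ∎

### D.4 The trapezoid error: proof of (14)

In this section $I_q,I_p$ refer to the pair $(x,w)$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. By (15), it suffices to show

$$\mathbb E\mathcal T\le4\mathbb E\chi\mathcal B+C\mathcal E,\qquad\mathcal E=h^2I_q+h^3dI_p+h^3\sqrt{dI_p}+h^4d+\gamma h^3.$$

Write the density of $(x,w)$ with respect to $\pi$ as $\psi^2$. Split $\psi=\psi_0+\psi_1$, where $\psi_0(x)=\int\psi\,d\nu$. Then

$$\|\psi_0\|\le1,\qquad\|\nabla_x\psi_0\|^2+\|\nabla_x\psi_1\|^2=I_q/4,\qquad\|\psi_1\|^2\le\|\nabla_w\psi_1\|^2=I_p/4.$$

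All terms of the claim are continuous in $H^1(\pi)$, so we may take $\psi$ smooth and compactly supported.

**Structure of $\mathcal T$.** Let $\Psi=\int_0^1f(x+t\ell w)\,dt-\frac12(f(x)+f(y))$, so that $\mathcal T=\ell w\cdot\nabla_x\Psi$. The functions $\Psi,\mathcal T,\mathcal B$ are integrals of $\ell^2w\cdot H(x+t\ell w)w$ against $-t(1-t)/2$, $\frac12-t$ and $1$. Moreover $\nabla_w\Psi=\ell\int_0^1t[\nabla f(x+t\ell w)-\nabla f(y)]\,dt$. Hence

$$|\Psi|,|\mathcal T|\le\mathcal B\le h^2|w|^2,\qquad|\nabla_w\Psi|,|\nabla_w\mathcal T|\le h^2|w|,\qquad|\nabla_w^2\Psi|_{\rm op}\le h^2.$$

Put $\Psi_0=\Psi-\int\Psi\,d\nu$ and $\bar{\mathcal T}=\int\mathcal T\,d\nu$. Since $\partial_u\nabla f_u=\frac12\nabla\cdot\nabla^2f_u$, there are symmetric matrix fields with $|N_1(x)|_{\rm op}\le h^2$ and $|N_2(x)|_{\rm op}\le h^4$ such that

$$\mathcal T=\ell w\cdot\nabla_x\Psi_0+\nabla_x\cdot(\ell N_1w),\qquad\bar{\mathcal T}=\nabla\cdot b,\qquad b:=\ell\int\nabla_w\Psi\,d\nu=\nabla\cdot N_2.\tag{17}$$

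Note that $|b|\le h^3\sqrt d$.

**Operator bounds.** As in (A1),

$$\||g|\varphi\|^2\le4\|\nabla_x\varphi\|^2+2d\|\varphi\|^2,\qquad\||w|\varphi\|^2\le4\|\nabla_w\varphi\|^2+2d\|\varphi\|^2.\tag{18}$$

Let $\mathcal N=\nabla_w^*\nabla_w$, whose eigenvalues are the Hermite degrees in $w$. The operator $\mathcal A=w\cdot\nabla_x-g\cdot\nabla_w=\nabla_w^*\nabla_x-\nabla_x^*\nabla_w$ is antisymmetric. Its two parts raise and lower the degree by one. Bochner's inequality $\|\nabla^*V\|^2\le\|\nabla V\|^2+\|V\|^2$ holds in each variable. Applying it degree by degree gives

$$\|\mathcal A\varphi\|\le C\big(\|(1+\mathcal N)^{1/2}\nabla_x\varphi\|+\|\nabla_w\varphi\|\big),\qquad\|(1+\mathcal N)^{-1/2}\mathcal A\varphi\|\le C\big(\|\nabla_x\varphi\|+\|\varphi\|\big).\tag{19}$$

Finally, let $\mathcal Q\varphi=2w\cdot\nabla_x\varphi-(w\cdot g)\varphi$. For fixed $w$ and any function $G$, integration by parts gives

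$$\int\varphi^2\,w\cdot\nabla_xG\,d\mu=-\int G\varphi\,\mathcal Q\varphi\,d\mu,\qquad\int(\mathcal Q\varphi)^2d\mu\le\int\big[4(w\cdot\nabla_x\varphi)^2+2|w|^2\varphi^2\big]d\mu.\tag{20}$$

**The term $\int\mathcal T\psi_0^2\,d\pi$.** It equals $\int\psi_0^2\,b\cdot g\,d\mu-2\int\psi_0\,b\cdot\nabla\psi_0\,d\mu$. In the first integral, insert $b=\nabla\cdot N_2$, integrate by parts and use (18). The total is at most $Ch^4(d+I_q)+h^3\sqrt{dI_q}\le C\mathcal E$.

**The term $\int\mathcal T\psi_0\psi_1\,d\pi$.** Write $\mathcal T=\ell\mathcal A\Psi_0+\ell g\cdot\nabla_w\Psi+\nabla_x\cdot(\ell N_1w)$.

The first part contributes $-\ell\int\Psi_0(\psi_1\,w\cdot\nabla\psi_0+\psi_0\,\mathcal A\psi_1)\,d\pi$. For each $x$, the Gaussian Poincaré inequalities bound the $L^4(\nu)$ and $H^1(\nu)$ norms of $\Psi_0$ by $Ch^2\sqrt d$. By (19), the contribution is at most $Ch^3\sqrt d\,(\sqrt{I_qI_p}+\sqrt{I_q}+\sqrt{I_p})$.

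For the second part, $\psi_1$ is centred in $w$ and $\mathrm{Var}_\nu(g\cdot\nabla_w\Psi)\le h^4|g|^2$. So it contributes at most $Ch^3\sqrt{(d+I_q)I_p}$.

The third part contributes $\ell\int N_1w\cdot(g\psi_0\psi_1-\psi_1\nabla\psi_0-\psi_0\nabla_x\psi_1)\,d\pi$. Since $\int(N_1w\cdot a)^2d\nu\le h^4|a|^2$, this is at most $Ch^3(\sqrt{(d+I_q)I_p}+\sqrt{dI_q})$.

All three contributions are at most $C\mathcal E$.

**The term $\int\mathcal T\psi_1^2\,d\pi$ on $|w|^2>8d$.** Fix $w$. Use either $\mathcal T\le\mathcal B$, or (20) together with $\Psi^2\le h^2|w|^2\mathcal B$. This gives

$$\int\mathcal T\psi_1^2\,d\mu\le\min\{1,h|w|^2\}\int\big[\mathcal B\psi_1^2+h^2(|\nabla_x\psi_1|^2+\psi_1^2)\big]d\mu.$$

On this region the minimum is at most $2\chi$. Integrate in $w$, using $\psi_1^2\le2\psi^2+2\psi_0^2$ in the first term and (18) in the last. By (A4) and (11), $\int\chi\mathcal B\psi_0^2\,d\pi\le C\gamma^2h^3$. The total is at most $4\mathbb E\chi\mathcal B+C\mathcal E$.

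**The term $\int\mathcal T\psi_1^2\,d\pi$ on $|w|^2\le8d$.** Let $\zeta$ be the indicator of this region. If $hd\le1$, put $\psi_2=\psi_1$. Otherwise let $\psi_2$ be the part of $\psi_1$ of Hermite degree at most $1/h$. In both cases,

$$\|\psi_1-\psi_2\|^2\le h^2dI_p,\qquad\|\zeta\mathcal Q\psi_2\|^2\le C(I_q/h+dI_p).\tag{21}$$

The second bound follows from (20). In the first case use $|w|^2\le8/h$. In the second case write $w\cdot\nabla_x=\mathcal A+g\cdot\nabla_w$ and use (18) and (19).

By (A5), the entropy inequality and the Gaussian log-Sobolev inequality,

$$\|\zeta G\psi_i\|^2\le Ch^4dI_p\qquad\text{for }G\in\{\Psi_0,\ \mathcal T-\bar{\mathcal T}\},\quad i=1,2.\tag{22}$$

By (17),

$$\mathcal T\psi_1^2=(\mathcal T-\bar{\mathcal T})(\psi_1^2-\psi_2^2)+\psi_2^2\,\ell w\cdot\nabla_x\Psi_0+\psi_1^2\,\nabla\cdot b+\psi_2^2\,\nabla_x\cdot(\ell N_1w-b).$$

Multiply by $\zeta$ and integrate. By (21) and (22), the first term gives at most $Ch^3dI_p$. By (20)–(22), the second gives at most $Ch^3\sqrt{dI_p}\sqrt{I_q/h+dI_p}$. The fields in the last two terms are bounded by $Ch^3\sqrt d$ on this region. Integration by parts and (18) bound those terms by $Ch^3\sqrt{dI_p}(\sqrt{I_q}+\sqrt{dI_p})$. Each bound is at most $C\mathcal E$. ∎

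## E Larger Steps from a Gaussian Start

The constant $A$ is now fixed, so $C$ may depend on it. We use Section C.1, but not (11). Let $H_*=\nabla^2f_{h^2}$ and $G(q,p)=p\cdot H_*p-\operatorname{tr}H_*$, and define

$$\widetilde{\mathsf H}=\mathsf H+\mathbb E\Big[-\tfrac h2g\cdot v+\tfrac{h^2}{12}\big(v\cdot H_*(x)v+|g|^2\big)\Big].$$

**Lemma E.1.** Consider one step in which $(W,B)$ may carry an adapted drift $a_t$, and let $\mathsf a=\int_0^h\|a_t\|^2dt$. Put $\varrho_t=|p_t|+|g_t|$. Suppose $8d\le R^2\le h^{-2}$ and, for all $t\in[0,h]$,

$$\|q_t-x\|\le ChR,\qquad\mathbb E\,\varrho_t^{10}1_{\varrho_t>R}\le1.$$

Let $\mathsf k=1+R^{-2}\sup_t\mathbb E[(G(q_t,p_t)^2+(p_t\cdot g_t)^2)1_{\varrho_t\le R}]$. Then

$$\widetilde{\mathsf H}'-\widetilde{\mathsf H}\le-\tfrac14\mathsf D+C\mathsf a+Ch^4R^4\mathsf k+C\gamma h^3\sup_t\|g_t\|^2.$$

*Proof.* The two components of $a_t$, multiplied by $\sqrt{2\alpha}$ and $\sqrt{2\gamma}$, are added to $u_t$ and $F_t$. With $\omega^2=\mathsf D+\mathsf a+h^4R^2$,

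$$\int_0^h(\|r_t\|+\|u_t\|/h)\,dt\le C\omega,\qquad\int_0^h\|F_t\|\,dt\le C\sqrt{\gamma h}\,\omega.$$

Call a quantity *admissible* if it is $O(h^4R^4\mathsf k+h^2R^2\sqrt{\mathsf k}\,\omega)$. Along the flight we use

$$\tfrac d{dt}\mathbb E\varphi=\mathbb E[(p_t+u_t)\cdot\nabla_q\varphi+F_t\cdot\nabla_p\varphi],\qquad\mathbb E\,\nabla_q\cdot V=\mathbb E\,V\cdot(g_t-r_t),\tag{23}$$

and $|\nabla_q(e_1\cdot\nabla^2f_u\,e_2)|\le u^{-1/2}$ for unit vectors $e_1,e_2$.

Let $j(t)=\mathbb E\,p_t\cdot g_t$. The computation in (8) gives

$$\mathsf H'-\mathsf H-\tfrac h2\mathbb E[g'\cdot v'-g\cdot v]\le\int_0^h(\tfrac h2-t)\,\dot j\,dt-\tfrac12\mathsf D+C(\mathsf a+h^4R^2).$$

Here $\dot j=\mathbb E[p_t\cdot Hp_t+u_t\cdot Hp_t+F_t\cdot g_t]$. The second term has an admissible contribution. The third contributes at most $C\sqrt{\gamma h^3}\,\omega\sup_t\|g_t\|$.

We have $p\cdot(H-H_*)p=\Delta_qZ$, where $Z=-\frac12\int_0^{h^2}p\cdot\nabla^2f_u\,p\,du$ satisfies $|Z|\le h^2|p|^2$ and $|\nabla_qZ|\le h|p|^2$. Two integrations by parts give $|\mathbb E\Delta_qZ|\le C(h^2R^4+hR^2\|r_t\|)$. So we may replace the first term by $y(t)=\mathbb E\,p_t\cdot H_*p_t$ at admissible cost.

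After adding the $h^2/12$ terms of $\widetilde{\mathsf H}$, it remains to bound

$$\int_0^h\Big(\frac{h^2}{12}-\frac{t(h-t)}2\Big)\dot y\,dt+\frac{h^2}{12}\Big[y(0)-\mathbb E\,v\cdot H_*(x)v+\|g'\|^2-\|g\|^2\Big].\tag{24}$$

Let $\varphi_1=G\,p\cdot\nabla f$ and $\varphi_2=p\cdot H_*\nabla f$. Since $p\cdot\nabla_q(p\cdot H_*p)=\nabla_q\cdot(Gp+H_*p)$, (23) gives

$$\dot y=\mathbb E(\varphi_1+\varphi_2)+O\big(R^2\sqrt{\mathsf k}\|r_t\|+R^2\|u_t\|/h+R\|F_t\|\big).$$

Apply (23) to $\varphi_i$, writing $\mathbb E\,p_t\cdot\nabla_q\varphi_i=\mathbb E\,\varphi_i\,p_t\cdot(g_t-r_t)$. The oscillations over $[0,h]$ satisfy

$$\operatorname{osc}\mathbb E\varphi_1\le C(hR^4\mathsf k+R^4\sqrt{\mathsf k}\,\omega),\qquad\operatorname{osc}\mathbb E\varphi_2\le C(hR^4+R^3\omega).$$

If $hR^2>1$, use instead $|\mathbb E\varphi_1|\le CR^2\mathsf k$. In either case $h^3\operatorname{osc}\mathbb E\varphi_i$ is admissible. The kernel in (24) has mean zero, so the integral there is admissible.

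The bracket in (24) equals

$$-2h\,\mathbb E\varphi_2(q_0,p_0)+2\int_0^h\mathbb E\,g_t\cdot H(p_t+u_t)\,dt+O(h^2R^2).$$

Apply (23) to $V=p\,(\nabla f-\nabla f_{h^2})\cdot\nabla f$, noting that $|\nabla f-\nabla f_{h^2}|\le h\sqrt d$. This gives $|\mathbb E\,g_t\cdot(H-H_*)p_t|\le Ch(R^4+R^3\|r_t\|)$. With the bound on $\operatorname{osc}\mathbb E\varphi_2$, the second term of (24) is therefore admissible. Young's inequality finishes the proof. ∎

**Proof of Theorem 5.5.** Let $C_0$ be a large constant, put $R^2=C_0d\iota$, and take $c=1/C_0$ in the definition of $h$. Then $\iota h^3R^4/\gamma\le\epsilon^2/C_0$ and $\log k\le C\iota+\log C_0$. Other constants below do not depend on $C_0$.

*Tails.* Let $\Omega_*$ be the event that $\sup_t(|W_t|+|B_t|)\le R\sqrt h$ in each of the first $k$ flights. Its complement has probability at most $Cke^{-cR^2}$. Let $\Omega_j\subset\Omega_*$ be the event that $|v|+|g|$ first exceeds $R/2$ at index $j\le k$. Since $\rho^0$ is a centred Gaussian with covariance $I+O(h)$, we have $\mathbb P(\Omega_0)\le e^{-cR^2}$.

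For $j\ge1$, condition on $\Omega_j$. All earlier flights then satisfy $\varrho_t\le R$ and $|q_t-x|\le ChR$. By Girsanov's theorem under finite entropy (Léonard, 2012), the Brownian motions acquire adapted drifts, and the new initial law $\hat\rho$ satisfies

$$\mathrm{KL}(\hat\rho\|\rho^0)+\tfrac12\sum\mathsf a\le\log(1/\mathbb P(\Omega_j)).$$

Since $\log(\rho^0/\pi)(z)\le|z|^2/2+Cd\iota$, the entropy inequality gives $\mathsf H(\hat\rho)\le C\,\mathrm{KL}(\hat\rho\|\rho^0)+Cd\iota$. Sum Lemma E.1, using the trivial bound $\mathsf k\le CR^2$, and apply (A2) at index $j$:

$$R^2\le Cd\iota+C\log(1/\mathbb P(\Omega_j))+CR^2(h+kh^4R^4+k\gamma h^3).$$

The last parenthesis is $O(1/C_0)$. Hence $\mathbb P(\Omega_j)\le e^{-cR^2}$. So $\varrho_t\le R$ in all $k$ flights, except with probability $Cke^{-cR^2}$.

*Moments.* Let $\mathcal V=f(x)-f(0)+\frac12|v-h\nabla f(x)|^2$. For a noiseless step, the inequality $f(x')\le f(x)+g'\cdot(x'-x)-\frac12|g'-g|^2$ gives

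$$\mathcal V'-\mathcal V\le\gamma h^2|g'||p_0|-\tfrac{\gamma h}2|p_0|^2-s\,g\cdot g'+\tfrac{h^2}2|g'|^2-\tfrac12|g'-g|^2\le0.$$

The noise is additive and $\sqrt{\mathcal V}$ is $C$-Lipschitz, so $\mathbb E\varrho_t^{20}\le(Ck\sqrt d)^{20}$. By Cauchy–Schwarz and the tail bound, the unconditioned chain satisfies the hypotheses of Lemma E.1, with $\mathsf a=0$, when $C_0$ is large.

*Decay.* The entropy inequality, (A5) and Lemma C.2 give $\mathsf k\le C(1+\sup_t\mathsf K_t)\le C(1+\mathsf H)$. Put $\mathcal L=\widetilde{\mathsf H}+\beta\gamma\mathcal C+\gamma h\alpha^2I_q$, with $\beta$ small. Then

$$\tfrac12\mathsf H-Ch^2d\le\mathcal L\le2\mathsf H+\gamma h\alpha^2I_q+Ch^2d.$$

By Lemma C.2, $\gamma h\alpha^2I_q'\le C\gamma h(\mathsf D+h^2M_0)$. Lemmas C.3 and E.1 now yield

$$\mathcal L'\le(1-c\gamma h)\mathcal L+C\gamma h\,(h^2d+h^3R^4/\gamma).$$

Iterate as in Section C.2, starting from $\mathsf H(\pi_0)\le\frac d2\log\kappa$. This gives $\mathsf H(\pi_k)\le Ce^{-c\gamma hk}d\log(e\kappa)+C\epsilon^2/C_0\le\epsilon^2$. ∎
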